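# Efficient sequential estimation of a discontinuity in a regression curve when the error distribution is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression curve, Lipschitz apart from one jump, is observed with independent and identically distributed errors at $n$ sequentially chosen points. Assuming finite variance, Hall and Molchanov (2003) located the jump to within $e^{-\rho n}$ for any $\rho=\rho(n)\downarrow0$. We give a single procedure, using no knowledge of the curve or the errors, that attains every fixed $\rho<C$ under every error distribution. Here $C$ is a Shannon capacity, and in general it cannot be increased. If the errors have finite variance and finite Fisher information, the log-length of our confidence interval is asymptotically Normal with mean $-nC$ and an explicit variance. This second-order behavior could not be bettered even if everything but the location were known. We also find the exact minimax order of the cost of not knowing the error distribution, over classes defined by a moment bound and Hellinger smoothness of order at most 1.

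*Key words and phrases.* Adaptive estimation, changepoint, channel capacity, minimax rate, probabilistic bisection, sequential design.

## 1. Introduction

Suppose that a regression curve has a single jump, at $\theta$, and that we can afford $n$ noisy measurements, each placed in the light of the earlier ones. Without noise, bisection confines $\theta$ to an interval of length $2^{-n}$. We ask what replaces $2^{-n}$ when there is noise and neither its distribution nor the curve is known.

Theorem 4.1 of Hall and Molchanov (2003) states that, for errors with zero mean and finite variance, accuracy $e^{-\rho n}$ is attainable with probability tending to 1 for any given $\rho=\rho(n)\downarrow0$. Their Theorem 4.2 makes the failure probability smaller than any power of $n^{-1}$, for $\rho$ of order roughly $(\log n)^{-2}$, when the errors have exponential moments. They note that some fixed $\rho>0$ is possible if the method is tuned to the error distribution.

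We shall show that no tuning and no moment condition is needed. The response distributions on the two sides of the jump form a channel with two inputs. If $C$ is its capacity, our estimator attains every $\rho<C$, with failure probability smaller than any power of $n^{-1}$.

Our main results concern the terms beyond $nC$. If the errors have finite variance and finite Fisher information, our confidence interval has length
$$\exp\{-nC+n^{1/2}Z_n\},\qquad Z_n\to N(0,V)\text{ in distribution},$$
for an explicit $V$. A statistician who knew everything except $\theta$ could not improve on either term.

Ignorance of the error distribution nevertheless has a price. Let the square root of the error density have $L_2$ smoothness $s\in(0,1]$, let the $\nu$th absolute moment be bounded, and put $a=(2s)^{-1}+\nu^{-1}$. Provided the constant bounding this class is not too small, the minimax value of $E\log|\hat\theta-\theta|+nC$ is of exact order $n^{a/(1+a)}$. The Normal approximation above can then be achieved uniformly if and only if $a<1$. One procedure attains all these bounds, without being told $s$ or $\nu$.

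The procedure learns the error distribution from the observations it uses for searching. The main difficulty is that an estimated likelihood has first-order errors on each side of the jump. These cancel only if the design visits the two sides in the right proportion, and that proportion is not under our control. Lemma 4.3 shows that the imbalance of the design is bounded in terms of the loss of accuracy, and the loss in terms of the imbalance. Together the two bounds leave only a second-order loss.

In the regression setting, Lan, Banerjee and Michailidis (2009) studied designs with a fixed number of stages. Lazzaro and Pike-Burke (2025) treated piecewise constant curves with sub-Gaussian errors. For a jump $\gamma$ and sub-Gaussian parameter $\sigma^2$, their Theorem 1 gives every $\rho<\gamma^2/(7800\sigma^2)$. Graf and Thuot (2026) consider several changepoints.

When the response distributions are known, the role of capacity is classical; see Horstein (1963), Burnashev and Zigangirov (1974) and Shayevitz and Feder (2011). For binary responses with specified noise levels, Dereniowski, Łukasiewicz and Uznański (2021) and Gretta and Price (2024) obtain the sharp leading constant with bounds on the remainder. The constant $V$ is the channel dispersion of coding theory [Polyanskiy, Poor and Verdú (2010)]. Zhou and Hero (2021) obtained dispersion expansions for search with a known channel and arbitrary query sets. We know of no earlier second-order theory, or minimax cost of adaptation, for jump location with an unknown error distribution.

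Several ingredients of our method are borrowed. The search step is Horstein's. Following it by a short search among few candidates is an idea found in Ben-Or and Hassidim (2008) and Gretta and Price (2024). Li and El Gamal (2015) use random shifts in a related scheme. Shayevitz and Feder (2009) combined Horstein's method with estimation of the noise, for communication over finite additive channels. We combine histograms by the progressive mixture rule [Yang (2000), Catoni (2004)].

Our results are asymptotic, and we do not treat the spatial problem.

## 2. One-dimensional problem

**2.1. Overview of problem and methodology.** We observe $Y_t=f(x_t)+\varepsilon_t$ for $1\le t\le n$, where
$$f(x)=g_1(x)+g_2(x)I(x>\theta),\qquad 0\le x\le1,\quad 0<\theta<1. \tag{2.1}$$
Each $x_t$ may depend on the past and on auxiliary randomization. Call $I(x>\theta)$ the *label* of $x$. Intervals that locate $\theta$ are closed on the left and open on the right.

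After a short pilot step we proceed in stages $k=0,1,\ldots$. Stage $k$ has $m_k=24\cdot2^k$ observations, the last stage being shortened so that the total is $n'=n-\lceil(\log n)^5\rceil$. The pilot step and the comparisons described below use $O\{(\log n)^4\}$ further observations, so the budget is respected for all large $n$.

**2.2. Pilot interval and comparisons.** Put $R=\lceil(\log n)^2\rceil$, and take $R$ observations at each point $i/R$, $0\le i\le R$. Let $x_-<x_+$ be the adjacent pair whose empirical distribution functions are furthest apart in Lévy distance.

A *comparison* at $x$ takes $R$ new observations there. It declares the label to be 0 if their empirical distribution function is closer to that at $x_-$ than to that at $x_+$, and to be 1 otherwise.

Bisect $[x_-,x_+)$ by $R$ successive comparisons, obtaining an interval $\mathcal I_0$ of length $2^{-R}/R$. This is the first *current interval*. From now on, sampling at a real number $x$ means sampling at the nearest point of the closure of $\mathcal I_0$. If $\theta\in\mathcal I_0$, this does not alter the label.

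**2.3. Search and reassessment.** For $0\le p\le1$ write $p_1=p$ and $p_0=1-p$. A *rule* consists of $p\in[\frac14,\frac34]$ and positive functions $\zeta=(\zeta_0,\zeta_1)$ with $\zeta_0+\zeta_1=1$. Its weights are
$$w_j=\frac{\zeta_j}{p_0\zeta_0+p_1\zeta_1},\qquad\text{so that}\qquad p_0w_0+p_1w_1=1. \tag{2.2}$$

A *search stage* of size $m$ starts from a rule and the current interval $[c,c+\delta)$. Draw $\xi$ uniformly on $[0,1]$, enlarge the interval to $[c-\xi\delta,c+(2-\xi)\delta)$, and identify the result affinely with $[0,1)$. Put $\pi_0\equiv1$. For $t=1,\ldots,m$, sample at the $p$-quantile $x_t$ of $\pi_{t-1}$ and set
$$\pi_t(v)=\pi_{t-1}(v)\,w_{I(x_t>v)}(Y_t),\qquad 0\le v<1.$$
By (2.2), each $\pi_t$ is a probability density.

The design points cut $[0,1)$ into at most $m+1$ cells. Select one by binary search, using at most $\lceil\log_2(m+1)\rceil$ comparisons. On the original scale, this cell is the new current interval. It also determines a label for every design point of the stage.

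A *refill stage* samples alternately at the left and right ends of $\mathcal I_0$, assigning labels 0 and 1, and leaves the current interval unchanged.

Call stage $k$ *balanced* if each label occurs at least $3\cdot2^k$ times in it. Stage 0, and any stage following an unbalanced one, is a refill stage. A stage following a balanced one is a search stage, with the rule defined next. The final current interval is $\hat{\mathcal I}$, and $\hat\theta$ is the point of $[0,1]$ nearest to its midpoint.

**2.4. Learning the rule.** Draw $U$ uniformly on $[0,1]$, once only. The *bins of order $i$* are the intervals $U+2^{-i}[r,r+1)$, $r\in\mathbb Z$. Put $i_n=\lceil\log_2n\rceil$.

Suppose stage $k$ is balanced, and let $\ell=2^k$. Toss $3\ell$ fair coins, and pair each outcome $B\in\{0,1\}$ with the earliest unused response $Y$ of that stage having label $B$. Divide the pairs into three consecutive groups of size $\ell$.

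(a) For $1\le i\le i_n$, let $n_j$ count the pairs in the first group that have label $j$ and response in the same bin of order $i$ as $y$. Put
$$\zeta^{(i)}_j(y)=(1-4^{-i})\frac{n_j+1}{n_0+n_1+2}+\frac{4^{-i}}2 .$$

(b) For $1\le t\le\ell$, let $\zeta^{[t]}$ be the weighted average of the $\zeta^{(i)}$, with weights proportional to the product of $\zeta^{(i)}_B(Y)$ over the first $t-1$ pairs of the second group. Put $\zeta=\ell^{-1}\sum_t\zeta^{[t]}$.

(c) For each multiple $p$ of $1/n$ in $[\frac14,\frac34]$, form the weights (2.2), and let $\hat d(p)$ be the average of $(4B-2)\log w_B(Y)$ over the third group. Let $\hat p$ minimize $|\hat d(p)|$.

The rule for stage $k+1$ is $(\hat p,\zeta)$.

## 3. Theoretical properties

Conditions $(\mathrm C_1)$ are that (2.1) holds with $g_1,g_2$ Lipschitz and $\gamma=g_2(\theta)\ne0$, and that the errors are independent with a common distribution $F$. Nothing is assumed about $F$.

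Let $P_j$ be the distribution of $g_1(\theta)+j\gamma+\varepsilon$. Let $\varphi_j$ be its density with respect to $\mu=P_0+P_1$, so that $\varphi_0+\varphi_1=1$. Writing $P_jh$ for $\int h\,dP_j$, define
$$q_p=p_0\varphi_0+p_1\varphi_1,\qquad D_j(p)=P_j\log(\varphi_j/q_p),\qquad J(p)=p_0D_0(p)+p_1D_1(p).$$
The function $J$ has a unique maximizer $p^*$; see Section 4.1. Put $w_j^*=\varphi_j/q_{p^*}$ and
$$C=J(p^*),\qquad V_j=\operatorname{var}_{P_j}(\log w_j^*),\qquad V=p_0^*V_0+p_1^*V_1 .$$
These quantities depend only on $F$ and $\gamma$, and $0<C\le\log2$. For standard Normal errors, $C$ and $V$ are the mean and variance of $\log\{2/(1+e^{\gamma\varepsilon-\gamma^2/2})\}$.

**THEOREM 3.1.** *Assume $(\mathrm C_1)$. Then $n^{-1}\log|\hat{\mathcal I}|\to-C$ in probability. Moreover, for every $\rho<C$ and $c>0$,*
$$P\big(\theta\in\hat{\mathcal I}\ \text{ and }\ |\hat\theta-\theta|\le|\hat{\mathcal I}|\le e^{-\rho n}\big)=1-O(n^{-c}).$$

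For $0<s\le1$ and $\nu,L>0$, let $\mathcal M=\mathcal M(s,\nu,L)$ be the class of models satisfying $(\mathrm C_1)$ in which $g_1,g_2$ have Lipschitz constants at most $L$, $|\gamma|\ge1/L$, and $F$ has a Lebesgue density $\psi$ with
$$\|\psi^{1/2}(\cdot+u)-\psi^{1/2}\|_2\le L|u|^s\quad\text{for all }u,\qquad E|\varepsilon|^\nu\le L. \tag{3.1}$$
Put
$$a=\frac1{2s}+\frac1\nu,\qquad \kappa=\frac a{1+a}.$$

**THEOREM 3.2.** *If $a\le1$, then for every fixed model in $\mathcal M$,*
$$n^{-1/2}\big(\log|\hat{\mathcal I}|+nC\big)\to N(0,V)$$
*in distribution. If $a<1$, the convergence is uniform over $\mathcal M$ in Lévy distance.*

Finite Fisher information gives $s=1$ and finite variance gives $\nu=2$. Then $a=1$, so this case is covered. The coverage probability of $\hat{\mathcal I}$ tends to 1 uniformly over $\mathcal M$ for all $s,\nu,L$; see Section 4.1.

Next we show that the limit in Theorem 3.2 is the best possible, even if $\theta$ is known to lie in a very short interval. The result is a counterpart of converse theorems for coding with feedback; compare Wagner, Shende and Altuğ (2020).

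**THEOREM 3.3.** *Fix a model satisfying $(\mathrm C_1)$, with jump at $\theta_0$ and constants $C,V$. Assume that $g_2$ is constant, or that the first condition in (3.1) holds for some $s$ and $L$. Let $g_1,g_2,F$ be known, and let $\theta$ be uniform on $[\theta_0,\theta_0+2^{-R})$. Then, for any sequential designs and estimators $\tilde\theta$, and any real $x$,*
$$\limsup_{n\to\infty}P\big(\log|\tilde\theta-\theta|\le-nC+xn^{1/2}\big)\le P\{N(0,V)\le x\}.$$
*In particular, $P(|\tilde\theta-\theta|\le e^{-\rho n})\to0$ if $\rho>C$.*

Our last theorem gives the cost of not knowing $F$. In it, $C$ varies with the model.

**THEOREM 3.4.** *Let $0<s\le1$, $\nu>0$ and $L\ge7$. There are constants $c_1,c_2>0$ such that, for all large $n$,*
$$c_1n^\kappa\le\inf_{\tilde\theta}\sup_{\mathcal M}\big(E\log|\tilde\theta-\theta|+nC\big)\le\sup_{\mathcal M}\big(E\log|\hat\theta-\theta|+nC\big)\le c_2n^\kappa, \tag{3.2}$$
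*the infimum being over all sequential designs and estimators. Furthermore, for any sequence of procedures there is a sequence of models in $\mathcal M$, with $C=\log2$ and $V=0$, along which*
$$P\big(\log|\tilde\theta-\theta|\le-nC+c_1n^\kappa\big)\to0. \tag{3.3}$$

If $a\ge1$ then $\kappa\ge\frac12$. Thus, by (3.3), no procedure has the uniform accuracy of Theorem 3.2 when $a\ge1$ and $L\ge7$.

The lower bounds use $g_1\equiv0$, $g_2\equiv1$ and symmetric, compactly supported errors. In those models knowledge of $F$ would permit exact bisection, so the loss of order $n^\kappa$ is due entirely to ignorance of $F$.

## 4. Proofs

**4.1. Preliminaries.** An event is *negligible* if its probability is $O(n^{-c})$ for every $c$. The letter $K$ denotes constants not depending on $n$ or $k$. For models in $\mathcal M$ they depend only on $s,\nu,L$.

Let $\lambda$ be the Lévy distance between $P_0$ and $P_1$. Put $A=\{\varphi_1>\varphi_0\}$ and $\tau=P_1(A)-P_0(A)$. No distribution is invariant under a nonzero shift, so $\tau\ge\lambda>0$. In $\mathcal M$, Markov's inequality shows that some interval of length $1/(2L)$ has $F$-probability at least $c_0=c_0(\nu,L)>0$. Hence $\lambda\ge\min\{c_0,1/(2L)\}$ throughout $\mathcal M$.

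Differentiation and the Cauchy–Schwarz inequality give
$$J'=D_1-D_0,\qquad -J''(p)=\int\frac{(\varphi_1-\varphi_0)^2}{q_p}\,d\mu\ge4\tau^2,\qquad |D_j'|\le4\ \text{ on }[\tfrac14,\tfrac34]. \tag{4.1}$$

We also need $1/e\le p^*\le1-1/e$, which is due to Majani and Rumsey (1991) in the discrete case. Since $J(0)=J(1)=0$,
$$J'(p)=\int(\varphi_1-\varphi_0)\log(\bar q/q_p)\,d\mu,\qquad \bar q=\exp\int_0^1\log q_t\,dt .$$
Jensen's inequality gives $\bar q\le q_{1/2}$. Superadditivity of the geometric mean gives $\bar q\ge\min(\varphi_0,\varphi_1)+|\varphi_1-\varphi_0|/e$. So $\bar q$ lies between $q_{1/e}$ and $q_{1-1/e}$, whence $J'(1/e)\ge0\ge J'(1-1/e)$, as required. Consequently
$$P_j\log w_j^*=C,\qquad w_j^*\le e,\qquad P_j(1/w_j^*)\le1\qquad(j=0,1). \tag{4.2}$$
In particular, $P_j\exp|\log w_j^*|\le e+1$. Let $Q=p_0^*P_0+p_1^*P_1$.

*Reduction to an ideal experiment.* Let $L$ bound the Lipschitz constants, and take $n$ so large that $2L/R<\lambda/10$. Lévy distance is at most the supremum distance, and a shift by $u$ moves a distribution by at most $|u|$.

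By the Dvoretzky–Kiefer–Wolfowitz inequality, outside an event of probability at most $2n\exp(-R\lambda^2/50)$, every empirical distribution function used in the pilot step or in a comparison is within $\lambda/10$ of its target. Two such functions are then at most $4\lambda/10$ apart if they come from adjacent grid points, or from points within $1/R$ of $\theta$, having the same label. They are at least $6\lambda/10$ apart if the labels differ. So the pilot interval and all comparisons are correct.

On that event, a response with label $j$ in any stage differs from $g_1(\theta)+j\gamma+\varepsilon_t$ by at most $2L2^{-R}$. The stages use responses only through their bins of order $i_n$. Since $U$ is independent of the errors, the probability that any of these $2n'$ numbers lies within $2L2^{-R}$ of an endpoint of such a bin is $O(n^22^{-R})$.

Therefore, outside an event that is negligible (uniformly over $\mathcal M$), the procedure agrees with an *ideal experiment*. In that experiment the pilot interval and comparisons are always correct, and a response with label $j$ has distribution exactly $P_j$. We work in it through Section 4.5, except where stated. The reduction also holds for $\theta\in[\theta_0,\theta_0+2^{-R})$ with $P_0,P_1$ defined at $\theta_0$, so Theorem 3.2 applies in the setting of Theorem 3.3 when the model at $\theta_0$ satisfies its hypotheses.

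We may suppose that each stage reads its responses, in order, from two fresh independent sequences of independent variables, with distributions $P_0$ and $P_1$. Define the rule learned from stage $k$ using the first $3\ell$ terms of these sequences, whether or not they have all been read. Then the pairs in Section 2.4 are independent and identically distributed, and the rule agrees with the actual one whenever the stage is balanced.

**4.2. Accuracy of the learned rule.** All the functions constructed in (a) and (b) are at least $1/(\ell+2)\ge1/n$, and so $|\log w_j|\le\log n$. Define
$$\Delta(\zeta)=\sum_jP_j\log(\varphi_j/\zeta_j)\ge0,\qquad d_j(p)=P_j\log w_j,$$
where $w_j$ is formed from $(p,\zeta)$. For the rule learned from stage $k$, put
$$z=\max_p|\hat d(p)-d_1(p)+d_0(p)|,\qquad \sigma_k^2=\Delta(\zeta)+z^2+n^{-2},$$
the maximum being over the grid in (c).

**LEMMA 4.1.** *With $d_j=d_j(\hat p)$ and $\sigma=\sigma_k$,*
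$$|d_j-C|\le K(\sigma+\sigma^2),\qquad C-p_0^*d_0-p_1^*d_1\le K\sigma^2 .$$

*Proof.* Fix $p\in[\frac14,\frac34]$, and put $\delta_j=D_j(p)-d_j(p)$ and $\Delta=\Delta(\zeta)$. Then $\sum p_j\delta_j$ is the Kullback–Leibler divergence between the densities $p_j\varphi_j$ and $p_jw_jq_p$ on $\{0,1\}\times\mathbb R$. With $\hat q=\sum p_j\zeta_j$, the inequality $q_p\log(\hat q/q_p)\le\hat q-q_p$ gives
$$\sum_jp_j\delta_j\le\sum_jp_j\int\{\varphi_j\log(\varphi_j/\zeta_j)-\varphi_j+\zeta_j\}\,d\mu\le\Delta ,$$
because each integrand is nonnegative. The negative part of a log-likelihood ratio has mean at most the total variation distance. Pinsker's inequality therefore yields
$$|\delta_0|+|\delta_1|\le4\{\Delta+(2\Delta)^{1/2}\}=:\beta .$$

Hence $|\hat d(p)-J'(p)|\le\beta+z$ on the grid. Comparing $\hat p$ with the grid point nearest $p^*$, and using (4.1), we get
$$4\tau^2|\hat p-p^*|\le|J'(\hat p)|\le2\beta+2z+8/n.$$
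As $|\hat p-p^*|\le1$ also, it follows that $|\hat p-p^*|\le K\sigma$. The first assertion now follows from (4.1) and (4.2).

For the second, concavity gives $\sum p_j^*D_j(\hat p)=J(\hat p)+(p^*-\hat p)J'(\hat p)\ge C$. At $p=\hat p$ we also have $\sum p_j^*\delta_j\le\Delta+|\hat p-p^*|\beta\le K\sigma^2$. ∎

Let $\Sigma_n=\sum_k(1+2^kE\sigma_k^2)$, summed over the stages.

**LEMMA 4.2.** (i) *Under $(\mathrm C_1)$, for each $\alpha>0$, the event that $\sigma_k>\alpha$ for some stage with $2^k\ge n^{1/2}$ is negligible.*

(ii) *Throughout $\mathcal M$ we have $\Sigma_n\le Kn^\kappa$. For each fixed model in $\mathcal M$, $\Sigma_n=o(n^\kappa)$.*

*Proof.* Condition on $U$; all bounds will be uniform in $U$. Let $\varphi_j^{(i)}$ equal $P_j(b)/\mu(b)$ on each bin $b$ of order $i$, and put $\beta_i=\Delta(\varphi^{(i)})$. For any $\zeta$ that is constant on these bins,
$$\Delta(\zeta)=\beta_i+\sum_b\mu(b)\sum_j\varphi^{(i)}_j(b)\log\frac{\varphi_j^{(i)}(b)}{\zeta_j(b)}\ge\beta_i. \tag{4.3}$$

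We have $\beta_i\to0$, uniformly in $U$. Indeed, for $0<\alpha<1$ the pair $(1-\alpha)\varphi_j+\alpha/2$ has $\Delta\le-2\log(1-\alpha)$. It can be approximated in $L_1(\mu)$ by a uniformly continuous pair with values in $[\alpha/2,1-\alpha/2]$. That pair can in turn be approximated uniformly by pairs constant on bins of high order, to which (4.3) applies.

By construction, the pairs $(B_t,Y_t)$ of the second group satisfy
$$\prod_t\zeta^{[t]}_{B_t}(Y_t)=i_n^{-1}\sum_i\prod_t\zeta^{(i)}_{B_t}(Y_t).$$
So, for each $i\le i_n$,
$$\sum_{t=1}^\ell\log\{\zeta^{(i)}_{B_t}(Y_t)/\zeta^{[t]}_{B_t}(Y_t)\}\le\log i_n. \tag{4.4}$$
The $t$th summand is at most $\log n$ in absolute value, and has conditional mean $\frac12\{\Delta(\zeta^{[t]})-\Delta(\zeta^{(i)})\}$. By convexity, $\Delta(\zeta)\le\ell^{-1}\sum_t\Delta(\zeta^{[t]})$. Finally, Hoeffding's inequality for the third group gives
$$P(z>x)\le2n\exp\{-\ell x^2/(8\log^2n)\}. \tag{4.5}$$

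(i) Fix $i$ so that $\beta_i+4^{1-i}\le\alpha$. For $\zeta=\zeta^{(i)}$, the inner sums in (4.3) are at most $\log(2\cdot4^i)$. By tightness of $\mu$ there is therefore an $\alpha'>0$ such that the bins with $\mu(b)<\alpha'$ contribute at most $\alpha$.

At most $2/\alpha'$ bins remain. On each of them, Hoeffding's inequality puts $(n_j+1)/(n_0+n_1+2)$ within any fixed distance of $\varphi^{(i)}_j(b)$, except with probability exponentially small in $\ell$. The shrinkage in (a) keeps the logarithms Lipschitz, and adds at most $-2\log(1-4^{-i})\le4^{1-i}$ to $\Delta$.

Thus, for $\ell\ge n^{1/2}$, we have $\Delta(\zeta^{(i)})\le3\alpha$ outside a negligible event. Azuma's inequality applied to (4.4) gives $\Delta(\zeta)\le4\alpha$ outside a negligible event. Since $\alpha$ is arbitrary, (i) follows from this and (4.5).

(ii) If $X$ is binomial with parameters $N$ and $p$, then $E(X+1)^{-1}\le\{(N+1)p\}^{-1}$. Condition on the count $N=n_0+n_1$ of a bin. By Jensen's inequality, the inner sum in (4.3), before shrinkage, has mean at most $\log\{(N+2)/(N+1)\}\le(N+1)^{-1}$. Now $N$ is binomial with parameters $\ell$ and $\mu(b)/2$. Taking expectations in (4.4), and using (4.5), we obtain for every $i\le i_n$
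$$E\sigma_k^2\le\beta_i+4^{1-i}+\sum_b\min\{\mu(b),2/\ell\}+K(\log n)^3/\ell. \tag{4.6}$$

To bound $\beta_i$, let $b'$ run over the bins of order $i+1$, and let $b$ be the bin of order $i$ containing $b'$. Then
$$\beta_i-\beta_{i+1}=\sum_j\sum_{b'}P_j(b')\log\frac{2P_j(b')}{P_j(b)}-\sum_{b'}\mu(b')\log\frac{2\mu(b')}{\mu(b)} .$$
The last sum is nonnegative. If the halves of $b$ have $P_j$-probabilities $x$ and $y$, their contribution to the first sum is at most
$$(x-y)^2/(x+y)\le2(x^{1/2}-y^{1/2})^2.$$
By the triangle inequality, $|x^{1/2}-y^{1/2}|$ is at most the $L_2$ norm, over the left half of $b$, of the difference between the root density of $P_j$ and its translate by $2^{-i-1}$. So (3.1) gives $\beta_i-\beta_{i+1}\le4L^24^{-(i+1)s}$. As $\beta_i\to0$, we get $\beta_i\le K4^{-is}$.

For $y\ge1$, at most $6y2^i$ bins come within $y$ of $g_1(\theta)$ or $g_1(\theta)+\gamma$. The others have total $\mu$-measure at most $2P(|\varepsilon|>y)$. Hence (4.6) implies
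$$E\sigma_k^2\le K\{4^{-is}+y2^i/\ell+P(|\varepsilon|>y)+(\log n)^3/\ell\}.$$

Put $\eta=\ell^{-1/(1+a)}$, and choose $y=\eta^{-1/\nu}$ and $2^i\asymp\eta^{-1/(2s)}$. This is allowed, because $\eta^{-1/(2s)}\le\ell^\kappa$. The first three terms are $O(\eta)$, and $\ell\eta=\ell^\kappa$. Summing over $k$ gives $\Sigma_n\le Kn^\kappa$.

For a fixed model, $P(|\varepsilon|>y)=o(y^{-\nu})$. Given $H>1$, choose instead $y=H^{-2}\eta^{-1/\nu}$ and $2^i\asymp H\eta^{-1/(2s)}$. As $\ell\to\infty$, the three terms total at most $K\{H^{-2s}+H^{-1}+o(1)\}\eta$. Since $H$ is arbitrary, $\Sigma_n=o(n^\kappa)$. ∎

**4.3. Analysis of the stages.** For a stage of size $m$, with labels $B_t$ and responses $Y_t$, define
$$S=\sum_t\log w^*_{B_t}(Y_t),\qquad N=\sum_tB_t,\qquad T=\sum_t\{I(Y_t\in A)-Q(A)\}.$$
By (4.2), $S-mC$ is a sum of martingale differences. Also
$$T=\tau(N-mp^*)+M,\qquad M=\sum_t\{I(Y_t\in A)-P_{B_t}(A)\}, \tag{4.7}$$
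where $M$ is a sum of bounded martingale differences and $EM^2\le m/4$.

Let $\Lambda$ be the logarithm of the ratio of the old to the new length of the current interval. For a search stage put $G=\sum_t\log w_{B_t}(Y_t)$.

**LEMMA 4.3.** *Consider a search stage whose rule was learned from stage $k$, and write $\sigma=\sigma_k$. With expectations conditional on all earlier stages and on the rule,*
$$\Lambda\ge\max(G,0)-\log2,\qquad Ee^{\Lambda-S}\le m+1,\qquad Ee^{G-S+T^2/m}\le2^{3/2}, \tag{4.8}$$
$$E(S-\Lambda)\le K(1+m\sigma^2),\qquad m^{-1}E(N-mp^*)^2\le K(1+m\sigma^2). \tag{4.9}$$

*Proof.* Let $u\in[0,1)$ be the rescaled position of $\theta$. Because of the shift $\xi$, it has a density bounded by 2. Let $l(v)$ be the length of the final cell containing $v$. Then $e^\Lambda=1/\{2l(u)\}$ and $\pi_m(u)=e^G$. The density $\pi_m$ is constant on each cell, so $l(u)\le\min(e^{-G},1)$. This proves the first part of (4.8).

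The functions $l$ and $\pi_m$ are determined by $Y=(Y_1,\ldots,Y_m)$. Given $u$, the vector $Y$ has density $e^S$ with respect to $Q^m$. Thus, for any nonnegative $\Psi$,
$$E\{e^{-S}\Psi(u,Y)\}\le2\int\!\!\int_0^1\Psi(v,y)\,dv\,dQ^m(y).$$
Taking $\Psi=1/\{2l(v)\}$ gives the second part of (4.8), since $\int dv/l(v)$ is the number of cells.

For the third part take $\Psi=\pi_m(v)e^{T^2/m}$. Under $Q^m$, Hoeffding's lemma bounds the mean of $e^{xT}$ by $e^{mx^2/8}$. Averaging over $x\sim N(0,2/m)$ bounds the mean of $e^{T^2/m}$ by $2^{1/2}$, as required.

Now put $r=E(S-G)$ and $v=m^{-1}E(N-mp^*)^2$, both of which are finite. Jensen's inequality and (4.8) give $ET^2/m\le r+2$. By (4.7),
$$\tau^2v\le2r+5. \tag{4.10}$$
On the other hand,
$$r=m(C-p_0^*d_0-p_1^*d_1)-(d_1-d_0)E(N-mp^*).$$
Since $|E(N-mp^*)|\le\min\{m,(mv)^{1/2}\}$, Lemma 4.1 and (4.10) yield
$$r\le Km\sigma^2+K\sigma(mv)^{1/2}\le K'm\sigma^2+\tfrac14\tau^2v\le K'm\sigma^2+\tfrac12r+\tfrac54 .$$
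Hence $r\le K(1+m\sigma^2)$. Together with (4.8) and (4.10), this proves (4.9). ∎

We now attach the stage number to $S,N,\Lambda$, and write $S_+,N_+,\Lambda_+$ for their totals over all stages. Note that
$$-\log|\hat{\mathcal I}|=\Lambda_++\log(R2^R). \tag{4.11}$$
In a refill stage $\Lambda=0$, and $Ee^{-S}\le1$ by (4.2). There are $O(\log n)$ stages, so successive conditioning in (4.8) gives
$$Ee^{\Lambda_+-S_+}\le\exp\{K(\log n)^2\}. \tag{4.12}$$

A complete refill stage is balanced. A complete search stage is balanced if $|N_k-m_kp^*|\le m_k/8$. Thus stage 1 is a search stage. For $k\ge1$, Chebyshev's inequality and (4.9) give
$$P(\text{stage }k+1\text{ is a refill stage})\le K2^{-k}(1+2^kE\sigma_{k-1}^2).$$
In a refill stage the left sides of (4.9) are at most $m$. Summing over stages of both kinds, and using the Cauchy–Schwarz inequality for the second bound, we find that
$$E(S_+-\Lambda_+)\le K\Sigma_n,\qquad E(N_+-n'p^*)^2\le Kn\Sigma_n. \tag{4.13}$$
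By (4.12) and Jensen's inequality, the positive part of $\Lambda_+-S_+$ has mean at most $K(\log n)^2$. Therefore
$$E|\Lambda_+-S_+|\le K\{\Sigma_n+(\log n)^2\}. \tag{4.14}$$

**4.4. Proof of Theorem 3.1.** Coverage was established in Section 4.1. Fix a small $\alpha>0$, and consider a search stage with $m\ge n^{1/2}$ and $\sigma\le\alpha$. Outside a negligible event,
$$G\ge m(C-K\alpha),\qquad |M|\le m\alpha,\qquad S\le m(C+\alpha),\qquad G-S+T^2/m\le m\alpha .$$
The first two bounds follow from Lemma 4.1 and Azuma's inequality. The third follows from (4.2) and Chernoff's bound, and the fourth from (4.8) and Markov's inequality. Here $K$ does not depend on $\alpha$.

By (4.7), these bounds imply $|N-mp^*|\le Km\alpha^{1/2}$. So, for small $\alpha$, the stage is balanced if it is complete.

In view of Lemma 4.2(i), outside a negligible event every stage with $2^{k-2}\ge n^{1/2}$ is therefore a search stage. Each of these having size at least $n^{1/2}$ satisfies $\Lambda_k\ge m_k(C-K\alpha)-\log2$. The other stages contain $O(n^{1/2})$ observations in all, and have $\Lambda_k\ge-\log2$. Since $\alpha$ is arbitrary, (4.11) gives the probability bound in the theorem.

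Finally, $S_+/n\to C$ in probability, and so (4.12) gives $\Lambda_+\le nC+o_p(n)$. This completes the proof. ∎

**4.5. Proofs of Theorem 3.2 and the upper bound in Theorem 3.4.** Consider either a fixed model with $a\le1$, or an arbitrary sequence of models in $\mathcal M$ with $a<1$. In the second case we may pass to a subsequence along which $V$ converges.

By Lemma 4.2(ii), $\Sigma_n=o(n^{1/2})$ in both cases. So (4.11) and (4.14) give
$$-\log|\hat{\mathcal I}|-nC=S_+-n'C+o_p(n^{1/2}).$$
The martingale $S_+-n'C$ has uniformly bounded conditional third absolute moments of its increments, by (4.2). Its total conditional variance is $(n'-N_+)V_0+N_+V_1$, which equals $nV+o_p(n)$ by (4.13). The martingale central limit theorem now proves Theorem 3.2.

For the upper bound in (3.2), note that $\Lambda_+\ge-K\log n$ and $S_+\le n$. Hence (4.12) implies $E\Lambda_+^2\le Kn^2$. In the real experiment, $-\log|\hat\theta-\theta|$ is nonnegative. Outside the negligible event of Section 4.1, it is at least the ideal $\Lambda_+$. By the Cauchy–Schwarz inequality and (4.13),
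$$-E\log|\hat\theta-\theta|\ge E\Lambda_+-o(1)\ge n'C-K\Sigma_n-o(1),$$
uniformly over $\mathcal M$. Now apply Lemma 4.2(ii). ∎

**4.6. Proof of Theorem 3.3.** Subtract the known quantity $g_1(x)-g_1(\theta_0)$ from each response. If $g_2$ is constant, a response with label $j$ then has distribution $P_j$.

Otherwise, observations outside $[\theta_0,\theta_0+2^{-R})$ have distributions free of $\theta$. They can be simulated, while an observation inside the interval is taken and ignored. Inside the interval, (3.1) shows that replacing the response distributions by $P_0,P_1$ changes probabilities by $O(n2^{-Rs})=o(1)$. So in both cases we may assume the distributions are exactly $P_0,P_1$.

Define $S,N,T,M$ as in Section 4.3, using all $n$ observations. Then $e^S$ is the likelihood ratio with respect to a reference measure under which the responses have distribution $Q^n$ and are independent of $\theta$. Let $\mathcal E$ be the event in the theorem. Given the responses and the randomization, its reference probability is at most $2^{R+1}\exp(-nC+xn^{1/2})$. Hence
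$$P\big(\mathcal E,\ S\le nC-xn^{1/2}-n^{1/4}\big)\le2^{R+1}\exp(-n^{1/4})\to0 .$$
Using Hoeffding's inequality under $Q^n$, we also have
$$P\big(\mathcal E,\ S\le nC+n^{3/5},\ |T|>n^{7/8}\big)\le2^{R+2}\exp(xn^{1/2}+n^{3/5}-2n^{3/4})\to0 .$$
Both $S-nC$ and $M$ are $O_p(n^{1/2})$. So, apart from an event of probability $o(1)$, $\mathcal E$ implies
$$S-nC\ge-xn^{1/2}-n^{1/4},\qquad |N-np^*|\le2n^{7/8}/\tau. \tag{4.15}$$

Read the responses from two independent sequences, as in Section 4.1. Then $S-nC=W_0(n-N)+W_1(N)$, where $W_0,W_1$ are independent centered random walks with step variances $V_0,V_1$. By Kolmogorov's maximal inequality, on the event (4.15) this differs by $o_p(n^{1/2})$ from $W_0(\lfloor np_0^*\rfloor)+W_1(\lfloor np_1^*\rfloor)$. The latter, divided by $n^{1/2}$, converges in distribution to $N(0,V)$. The theorem follows. ∎

**4.7. Proof of the lower bounds in Theorem 3.4.** Take $g_1\equiv0$ and $g_2\equiv1$, and put
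$$\eta=(80n)^{-1/(1+a)},\qquad h=1/\lfloor\eta^{-1/(2s)}\rfloor,\qquad j_0=\lfloor\eta^{-1/\nu}/5\rfloor .$$
Let $y_1,\ldots,y_H$ be the points $3j+ih$ with $1\le j\le j_0$ and $0\le i<1/h$. For large $n$ we have $H\ge\eta^{-a}/20=4n\eta$. Also $n\eta\asymp n^\kappa$.

For $\omega\in\{0,1\}^H$, define $F_\omega$ as follows. Independently, let $X$ have density $2\sin^2(\pi x)$ on $(0,1)$, let $\iota$ be uniform on $\{1,\ldots,H\}$, and let $\chi$ be a random sign. With probability $1-\eta$ the error is *central*, and equals $X-\frac12$. With probability $\eta$ it is *remote*, and equals $\chi(y_\iota+\omega_\iota+hX)$.

*The models belong to $\mathcal M$.* The components have disjoint supports, so the root density is the sum of a central and a remote part. These have $L_2$ norms at most $1$ and $\eta^{1/2}$. Their derivatives have norms at most $\pi$ and $\pi\eta^{1/2}/h$. The norm in (3.1) is thus at most
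$$\min(2,\pi|u|)+\eta^{1/2}\min(2,\pi|u|/h)\le\pi|u|^s(1+\eta^{1/2}h^{-s})\le2\pi|u|^s .$$
Moreover $E|\varepsilon|^\nu\le1+\eta(5j_0)^\nu\le2$.

No two possible values of the error differ by exactly 1. So $P_0$ and $P_1$ are mutually singular, and $C=\log2$ and $V=0$.

*The information in the data.* Let $\theta$ and $\omega$ be independent and uniformly distributed. We may assume $\tilde\theta\in[0,1]$. We may also reveal to the statistician the type of each error and its $X,\iota,\chi$. A central response is then equivalent to the label $B$. A remote response is equivalent to $B+\chi\omega_\iota$, which lies in a known set of three consecutive integers.

Call a remote observation *new* if its index $\iota$ has not occurred in an earlier remote observation, and *repeated* otherwise. For a new observation, $\omega_\iota$ is a fair coin given $\theta$ and the past. So the middle value has conditional probability $\frac12$, whatever the label.

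Define a reference measure under which, given the revealed variables, the responses are independent of each other and of $\theta$. Give central responses probabilities $(\frac12,\frac12)$, and remote ones $(\frac14,\frac12,\frac14)$. With $\omega$ integrated out, the one-step likelihood ratio is at most 1 for a new observation taking the middle value, at most 4 for a repeated observation, and at most 2 otherwise. The full likelihood ratio is therefore at most $2^{n-W}$, where
$$W=\#\{\text{new observations taking the middle value}\}-\#\{\text{repeated observations}\}.$$

The expected number of repeated observations is at most $\binom n2\eta^2/H\le n\eta/8$. Hence
$$EW\ge\tfrac12n\eta-\tfrac32\cdot\tfrac18n\eta=\tfrac5{16}n\eta .$$

Write $N_1,N_2,N_3$ for the numbers of remote observations, new observations, and new observations taking the middle value. Then $W=(N_3-\frac12N_2)+\frac32N_2-N_1$. Here $N_1$ is binomial, $N_2$ is a sum of negatively correlated indicators, and $N_3-\frac12N_2$ is a martingale. Each has variance at most $n\eta$. So $P(W<n\eta/4)\to0$, uniformly over procedures.

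Under the reference measure, $\theta$ is uniform and independent of $\tilde\theta$. Consequently
$$P\big(|\tilde\theta-\theta|\le2^{-n+n\eta/8}\big)\le P(W<n\eta/4)+2^{1-n\eta/8}\to0 .$$
This probability is an average over $(\theta,\omega)$, so (3.3) holds along some sequence of models.

Similarly,
$$E\big(2^{W-n}|\tilde\theta-\theta|^{-1+1/n}\big)\le\int_{-1}^1|x|^{-1+1/n}\,dx=2n .$$
By Jensen's inequality,
$$-(1-n^{-1})E\log|\tilde\theta-\theta|\le(n-EW)\log2+\log(2n).$$
Therefore
$$E\log|\tilde\theta-\theta|+n\log2\ge\tfrac5{16}n\eta\log2-O(\log n).$$
The supremum over $\mathcal M$ is at least this average, which proves the lower bound in (3.2). ∎
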